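# Number of coexisting steady states in the unified model of PWM converters

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Saddle-node bifurcations create and destroy the $T$-periodic steady states of a converter. This paper asks how many such steady states a converter with $N$ state variables can have. Apart from degenerate cases, the average model allows at most $N+1$. The exact model admits no polynomial bound: a switched RC circuit under integral control can have $N^{c\log N}$ stable steady states at once. For such circuits, the largest number of arcs of the bifurcation diagram that sweep essentially the whole reference range is $N^{\Theta(\log N)}$.

Upper bounds are proved for nondegenerate converters whose poles do not ring above half the switching frequency. The count is always below $2N4^N$, and for the ideal buck converter its maximum is $N+1$. If switching changes the dynamics in only one direction, and the loop has an integrator or no ramp, the count is at most $N(N+1)$ but can be superlinear.

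**KEY WORDS:** DC-DC power conversion, saddle-node bifurcation, multistability, switched RC circuit, Wronskian, parametric shortest path

# 1 Introduction

Fang [1] derives exact conditions for saddle-node bifurcation (SNB) in a unified model of voltage mode control (VMC) and current mode control (CMC). He relates SNB to the shape of the controlled signal as a function of the duty cycle. A monotone curve gives one steady state and a $\Lambda$-shaped curve gives two. This raises the question of how often the curve can turn, and hence how many $T$-periodic steady states the model can have.

Earlier work exhibits a few coexisting solutions in particular converters and locates their bifurcations [1, 2, 3]. Many coexisting attractors are known in piecewise-linear maps [4], but their periods grow. Here the period is fixed at $T$ and the dimension $N$ varies. This counting problem does not appear to have been studied.

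The main result concerns circuits made of resistors, grounded capacitors, two-phase switches and one integrator. They can have superpolynomially many stable steady states (Theorem 5). The rate $N^{\Theta(\log N)}$ is exact for the arcs that sweep essentially the whole reference range (Theorem 6). The examples need extreme component ratios and time constants far below $T$, so they do not contradict averaging at high switching frequency. Theorems 1–4 give bounds for general and buck-like converters.

Several ideas come from other fields. Lemma 1 is a constant-coefficient case of the Grassmann convexity conjecture [5]. The general estimate in [6] is not polynomial in the range needed here, so a direct proof is included. Known results on halving lines [7] and parametric shortest paths [8–11] are quoted. Turning corners of a piecewise-linear envelope into real zeros is a standard Newton polygon device. Its link with shortest paths appears in [12], and it is used in the recent disproof of the real $\tau$-conjecture [13].

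Sections 2 and 3 set up the model and its steady-state equation. Section 4 gives the counting tools and the general bound. Section 5 treats buck-like converters, Section 6 treats switched RC converters, and Section 7 states what remains open.

# 2 Converter Model and Switching Rank

With constant source $v_s$ and reference $v_r$, the model of [1] is
$$\dot x=A_ix+b_i\ \text{ in stage }S_i,\qquad y=Cx+y_0,\qquad x\in\mathbf R^N .$$
The ramp is $h(t)=V_ht/T$ for $0\le t<T$, with $V_h\ge0$. Each period starts in $S_1$. When $y\le h$ first holds, the converter passes to $S_2$ and stays there until the next clock.

A *steady state* is a $T$-periodic solution with switching time $d\in(0,T)$. Let $\nu$ be the number of such $d$. The *switching rank* is
$$r=\operatorname{rank}\,[A_1-A_2,\ b_1-b_2].$$
A buck converter has $r=1$, even when its two switches have different resistances. The usual boost converter has $r=2$.

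The *poles* are the eigenvalues of $A_1$ and $A_2$. Theorems 1–3 assume
$$|\operatorname{Im}\lambda|\le \pi/T=\omega_s/2\quad\text{for every pole }\lambda. \tag{1}$$
The real parts are unrestricted.

# 3 Steady-State and Average Analysis

## 3.1 The Steady-State Determinant

Put $P=e^{A_1d}$, $Q=e^{A_2(T-d)}$, $\Delta(d)=\det(I-PQ)$ and
$$\gamma(d)=P\int_0^{T-d}e^{A_2t}b_2\,dt+\int_0^de^{A_1t}b_1\,dt .$$
The state $x^0(d)$ at the switching instant satisfies $(I-PQ)x^0(d)=\gamma(d)$ and $Cx^0(d)+y_0=h(d)$. Hence $d$ is a zero of
$$F(d)=\det\begin{bmatrix}I-PQ&-\gamma(d)\\ C&y_0-h(d)\end{bmatrix}. \tag{2}$$
The converter is *nondegenerate* if $F\not\equiv0$.

For a second form of $F$, define three linear maps:
$$\begin{aligned}
\Lambda(x_1,x_2,\theta)&=(A_1x_1+b_1\theta,\ A_2x_2+b_2\theta,\ 0),\\
L(x,\theta)&=\Big(x,\ e^{A_2T}x+\theta\int_0^Te^{A_2t}b_2\,dt,\ \theta\Big),\\
H(x_1,x_2,\theta)&=x_1-x_2 .
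\end{aligned}$$
Direct integration gives $He^{-d\Lambda}L(x,\theta)=P^{-1}[(I-PQ)x-\theta\gamma]$. Therefore
$$e^{-d\operatorname{tr}A_1}F(d)=\det\begin{bmatrix}He^{-d\Lambda}L\\ (C,\ y_0-h(d))\end{bmatrix}. \tag{3}$$

## 3.2 The Average Model

With duty cycle $D$, an equilibrium of the average model requires
$$\det\begin{bmatrix}A_2+D(A_1-A_2)&b_2+D(b_1-b_2)\\ C&y_0-V_hD\end{bmatrix}=0 .$$
The matrix multiplying $D$ has rank at most $r+1$. Unless the determinant vanishes identically, there are therefore at most $r+1\le N+1$ equilibrium duty cycles.

# 4 Zero-Counting Analysis

## 4.1 Two Lemmas

**Lemma 1** *Let $\Lambda$ be a real $n\times n$ matrix whose eigenvalues satisfy $|\operatorname{Im}\lambda|\le\omega$. Let $U,V$ be subspaces with $\dim V=k$, $\dim U=n-k$ and $\dim(U+\Lambda U)\le n-k+1$. Put $V(t)=e^{t\Lambda}V$, and suppose $V(t)\cap U=0$ for some $t$. If $V(t_j)\cap U\ne0$ at $t_1<\dots<t_\ell$, and $\omega(t_\ell-t_1)<\pi$, then $\ell\le k(n-k)$.*

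*Proof. Step 1: normal form.* If $U$ contains a nonzero $\Lambda$-invariant subspace $W$, then $V\cap W=0$, and one passes to $\mathbf R^n/W$. If $U$ lies in a proper invariant subspace $W$, then $V+W=\mathbf R^n$, and one passes to $W$ and $V\cap W$. These operations preserve the hypotheses and do not increase $k(n-k)$. So assume that neither applies and that $0<k<n$.

Starting from $U$, iterate $W\mapsto W+\Lambda W$ upward and $W\mapsto\{w\in W:\Lambda w\in W\}$ downward. Each step changes the dimension by exactly one. This gives a complete flag $U_1\subset\dots\subset U_n$ with $U_{n-k}=U$ and $U_i+\Lambda U_i=U_{i+1}$.

Let $e_1$ span $U_1$, and run through the eigenvalues of $\Lambda$. For a real eigenvalue $\sigma$, put $e_{i+1}=(\Lambda-\sigma)e_i$. For a conjugate pair with real part $\sigma$ and imaginary parts $\pm\omega_i$, put also $e_{i+2}=((\Lambda-\sigma)^2+\omega_i^2)e_i$.

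In this basis, $U=\operatorname{span}(e_1,\dots,e_{n-k})$ and $\Lambda$ is tridiagonal with ones on the subdiagonal. Its superdiagonal vanishes outside disjoint blocks
$$\begin{bmatrix}\sigma&-\omega_i^2\\1&\sigma\end{bmatrix}$$
in positions $i,i+1$. Let $\mathcal B$ be the set of these $i$.

*Step 2: a compactly supported matrix function.* Choose a nonzero $f_j\in V(t_j)\cap U$ and a nonzero row vector $g_j$ annihilating $V(t_j)+U$. Then $R_j=f_jg_j$ is strictly upper triangular. The matrix
$$R_j(t)=e^{(t-t_j)\Lambda}R_je^{-(t-t_j)\Lambda}$$
vanishes on $V(t)$ and has range in $V(t)$. For fixed $t$, such matrices form a space of dimension $k(n-k)$, and the product of any two is zero.

Suppose $\ell>k(n-k)$. After discarding some indices and rescaling the remaining $R_j$, one has $\sum_jR_j(t)\equiv0$. Put
$$M(t)=\sum_{t_j\le t}R_j(t).$$
This function vanishes outside $[t_1,t_\ell)$ and satisfies $\dot M=[\Lambda,M]$ between its jumps. The jump $R_j$ commutes with $M(t_j)$.

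*Step 3: an integral identity.* Let $M_+$ be the strictly upper triangular part of $M$. The remainder $M_-=M-M_+$ is continuous. Define
$$E=\operatorname{tr}(\Lambda[M_-,M_+]).$$
Its jump at $t_j$ is $\operatorname{tr}(\Lambda[M_-,R_j])=-\operatorname{tr}(\Lambda[M_+,R_j])$. This is zero, because $[M_+,R_j]$ starts on the second superdiagonal.

Let $Z=[\Lambda,M_+]_--[\Lambda,M_-]_+$. Then $\dot M_-=[\Lambda,M_-]+Z$ and $\dot M_+=[\Lambda,M_+]-Z$. The Jacobi identity gives
$$\dot E=\operatorname{tr}(\Lambda[Z,M])=-\operatorname{tr}(Z\dot M).$$

For $i\in\mathcal B$, put $a_i=M_{ii}-M_{i+1,i+1}$ and $m_i=M_{i+1,i}$. The equation for $M$ gives $\dot m_i=a_i$. The matrix $Z$ equals the diagonal part of $\dot M$, plus
$$\omega_i^2\begin{bmatrix}m_i&-a_i\\0&-m_i\end{bmatrix}$$
in each block. Hence
$$-\dot E=\sum_l\dot M_{ll}^2+\sum_{i\in\mathcal B}\omega_i^2(m_i\dot a_i-a_i^2).$$
Integration over $[t_1,t_\ell]$ yields
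$$\sum_l\int\dot M_{ll}^2=2\sum_{i\in\mathcal B}\omega_i^2\int a_i^2. \tag{4}$$

*Step 4: contradiction.* The function $a_i=\dot m_i$ has mean zero and vanishes at both ends. With $\vartheta=\omega(t_\ell-t_1)/\pi<1$, the periodic Wirtinger inequality gives
$$2\omega_i^2\int a_i^2\le\frac{\vartheta^2}{2}\int\dot a_i^2\le\vartheta^2\int(\dot M_{ii}^2+\dot M_{i+1,i+1}^2).$$
By (4), the diagonal of $M$ vanishes identically. Differentiating at $t_1^+$ shows that $\operatorname{ad}_\Lambda^pR_1$ has zero diagonal for every $p$.

Now let $X$ be strictly upper triangular, with lowest nonzero superdiagonal $p$. Then $[\Lambda,X]$ vanishes below superdiagonal $p-1$, where its entries are $X_{i-1,i+p-1}-X_{i,i+p}$. The first $i$ with $X_{i,i+p}\ne0$ gives a nonzero entry. Iterating from $X=R_1$ therefore produces a nonzero diagonal, a contradiction. □

The case $k=1$ contains a classical fact:

**(Z)** A nonzero solution of a real constant-coefficient equation of order $n$, with characteristic roots in $|\operatorname{Im}\lambda|\le\omega$, has at most $n-1$ zeros in a half-open interval of length $\pi/\omega$.

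**Lemma 2** *Let $J_0,\dots,J_K$ be finite sets with $J_j\ne J_{j+1}$. Their elements can be given signs so that the product of the signs over $J_j$ changes at least $K/2$ times as $j$ increases.*

*Proof.* With independent random signs, each change has probability $1/2$. □

## 4.2 General Bound

**Theorem 1** *A nondegenerate converter satisfying (1) has $\nu<2N4^N$.*

*Proof.* Expanding (3) along its last row gives $f_0(d)+d\,f_1(d)$, where $f_0,f_1$ are linear combinations of $N\times N$ minors of $e^{-d\Lambda}$. These minors solve a real constant-coefficient equation of order $\binom{2N+1}{N}\le4^N$, whose roots are sums of $N$ eigenvalues of $-\Lambda$. The square of that differential operator annihilates (3). Apply (Z) with $\omega=N\pi/T$ to $N$ intervals of length $T/N$. □

# 5 Buck and Other Rank-One Converters

## 5.1 Ideal Buck Converter

**Theorem 2** *A nondegenerate converter with $A_1=A_2$ that satisfies (1) has $\nu\le N+1$. Equality occurs for every $N$.*

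*Proof.* Let $\chi$ be the characteristic polynomial of $A_1$, and let $\partial$ denote differentiation. Only the last column of (2) depends on $d$, and $\partial^2\chi(\partial)$ annihilates it. The bound follows from (Z).

For equality, take $T=1$ and prescribe $N+1$ points in $(0,1)$. Some nonzero combination of $1,d,d^2,e^{-d},\dots,e^{-(N-1)d}$ vanishes at them. By Rolle's theorem, the zeros are simple and the coefficient of $d^2$ is nonzero. Normalize this coefficient to $-1/2$, and replace $-d^2/2$ by
$$(1-e^{-\epsilon d})/\epsilon^2-d/\epsilon .$$
For small $\epsilon>0$, the $N+1$ zeros persist.

Take $A_1$ diagonal with entries $\lambda_i=-1,\dots,-(N-1),-\epsilon$, and let $b_1=(-\lambda_i)_i$, $b_2=0$. Then $x_i^0(d)=(1-e^{\lambda_id})/(1-e^{\lambda_i})$. The function just constructed equals $Cx^0(d)+y_0-V_hd$, where $V_h=1/\epsilon+O(1)$, $0<C_N\le1/\epsilon$, and the other $C_i$ are fixed. Since $|\dot x_N|\le\epsilon$, one has $|\dot y|=O(1)<V_h$. Thus $y-h$ decreases strictly, and every zero is a steady state. □

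## 5.2 Rank One: Quadratic Bound

The loop is said to *have an integrator* if $\Delta\equiv0$. This holds whenever $A_1$ and $A_2$ have a common null vector, as with PI, type II and type III compensators.

**Theorem 3** *Let a nondegenerate converter satisfy (1) and $r\le1$. If it has an integrator or $V_h=0$, then $F$ has at most $N(N+1)$ zeros in $(0,T)$. In particular, $\nu\le N(N+1)$.*

*Proof.* The cofactor of $y_0-h(d)$ in (2) is $\Delta$, so in both cases $h$ may be deleted. Put
$$U=\ker H,\qquad V=L\{(x,\theta):Cx+y_0\theta=0\}.$$
These subspaces of $\mathbf R^{2N+1}$ have dimensions $N+1$ and $N$. By (3), $F(d)=0$ exactly when $e^{-d\Lambda}V\cap U\ne0$. Also
$$H\Lambda(x,x,\theta)=(A_1-A_2)x+(b_1-b_2)\theta,$$
so $\dim(U+\Lambda U)=\dim U+r$. Apply Lemma 1 to $-\Lambda$ with $\omega=\pi/T$. □

*Remarks:*

(a) The theorem covers a buck converter with unequal switch resistances, a linear output network and an integrating compensator, provided it is nondegenerate and (1) holds.

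(b) With a ramp and no integrator, a quadratic bound holds in the mean. Suppose (1) holds, $r\le1$, $V_h>0$, and $\Delta\ne0$ on $(0,T)$. By Theorem 3, $g(d)=Cx^0(d)$ is constant or takes each value at most $N(N+1)$ times. Let $y_0$ range over an interval $Y$ of length $V_h$. Where $h-g\in Y$, the values of $g$ lie in an interval of length $2V_h$. The mean of $\nu$ over $Y$ is therefore at most
$$\frac1{V_h}\int_{\{h-g\in Y\}}|h'-g'|\le1+2N(N+1).$$

## 5.3 Rank One: No Linear Bound

The following result of Tóth [7] is used in dual form. For some $c>0$ and all large even $n$, there are $n$ lines with distinct slopes for which the set of the $n/2$ highest lines changes at least $K=ne^{c\sqrt{\log n}}$ times from left to right.

**Theorem 4** *For some $c>0$ and all large $N$, there is a nondegenerate converter of dimension at most $N$, with $r=1$, $V_h=0$ and real negative poles, such that $\nu\ge Ne^{c\sqrt{\log N}}$.*

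No stability is claimed for these steady states. The proof makes $\Delta$ approximate a Hankel determinant. Related links between rank-one conditions and soliton determinants appear in [14].

*Proof. Step 1: a Hankel determinant.* Put $k=n/2$, and write Tóth's lines as $\alpha_i+\lambda_iu$. Adding a common linear function and rescaling $u$ puts all $\lambda_i$ in $(-2,-1)$. Let $\mathcal H[f]=\det[f^{(i+j)}]_{0\le i,j<k}$. For $f_*(t)=\sum_i\eta_ie^{\lambda_it}$, the Cauchy–Binet formula gives
$$\mathcal H[f_*](t)=\sum_{|J|=k}\ \prod_{\substack{i,j\in J\\ i<j}}(\lambda_i-\lambda_j)^2\prod_{i\in J}\eta_ie^{\lambda_it}.$$
Take $\eta_i=\pm e^{B\alpha_i}$ and $t=Bu$. At a fixed $u$ away from the crossings, the term of the $k$ highest lines dominates for large $B$. By Lemma 2, the signs can be chosen so that $\mathcal H[f_*]$ changes sign at least $K/2$ times.

*Step 2: the poles.* Put $\rho_i=\eta_ie^{-(3+\lambda_i)d_0}$ and
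$$a_1(s)=(s+4)^{2k}\prod_i(s-\lambda_i),\qquad a_2(s)=s^{2k}\beta(s),$$
$$\beta(s)=\Big(1+\sum_i\frac{\rho_i(\lambda_i+4)^{2k}}{s-\lambda_i}\Big)\prod_i(s-\lambda_i).$$
Let $g$ be the impulse response of $1/a_1$, and let $f=\beta(\partial)g$. The residue of $\beta/a_1$ at $\lambda_i$ is $\rho_i$, and its only other pole is $-4$. As $d_0\to\infty$, it follows that $\rho_i\to0$ and $e^{3d_0}f(d_0+t)\to f_*(t)$ with all derivatives. Fix $d_0$ so large that $\beta$ has simple negative roots and $\mathcal H[f]$ changes sign at least $K/2$ times on $(0,\infty)$.

*Step 3: zeros of $\Delta$.* Let $G_i$ be the companion matrix of $a_i$, acting on $(z,z',\dots,z^{(2n-1)})$. Put $A_i=G_i-I/T$. Then $A_2-A_1=pq^\top$ for some vectors $p,q$, and
$$\Delta(d)=\det(I-e^{-1}e^{G_1d}e^{G_2(T-d)}).$$
Expand this in products of minors. Use the basis given by the initial data of $t^j/j!$, $0\le j<2k$, and of the decaying exponentials annihilated by $\beta(\partial)$.

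A minor of $e^{G_2\tau}$ involving a decaying mode tends to zero as $\tau\to\infty$. A minor of the polynomial block, with rows $J$ and columns $J'$, is a constant times $\tau^{\sum J'-\sum J}$. The exponent is at most $k^2$, with equality only for
$$J=\{0,\dots,k-1\},\qquad J'=\{k,\dots,2k-1\}.$$
That constant is nonzero, since a nonzero polynomial of degree below $2k$ cannot vanish to order $k$ at both $0$ and $1$. Hence, for fixed $d$ and $T\to\infty$, the quantity $T^{-k^2}\Delta(d)$ tends to a nonzero constant times the minor of $e^{G_1d}$ with rows $J'$ and columns $J$.

The coordinate functionals indexed by $J'$ span the annihilator of $\ker\partial^k\beta(\partial)$. So do the functionals $\partial^{k+i}\beta(\partial)$, $0\le i<k$. The columns indexed by $J$ are solutions $z_j$ of $a_1(\partial)z=0$ whose derivatives of orders $k,\dots,2n-1$ vanish at $0$. Since $a_1(0)\ne0$, the functions $z_j^{(k)}$ are independent, and they span the same space as $g,g',\dots,g^{(k-1)}$.

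The minor is therefore a nonzero constant times $\mathcal H[f](d)$. Fix a large $T$. Then $\Delta\not\equiv0$, and it has at least $K/2$ zeros $d_j\in(0,T)$.

*Step 4: closing the loop.* Let $w=0$ in $S_1$ and $w=q^\top x+1$ in $S_2$. Consider
$$\dot x=A_1x+pw,\qquad \dot\xi=-\vartheta\xi+w,\qquad \vartheta>0 .$$
This system has dimension $2n+1$, switching rank one and real negative poles. On a periodic solution,
$$\xi(d)=(1-e^{-\vartheta T})^{-1}\int_d^Te^{-\vartheta(T+d-t)}w(t)\,dt .$$

At each $d_j$, choose a nonzero null vector of $I-PQ$. If $(I-PQ)x=\gamma$ is solvable at $d_j$, any choice will do. Otherwise $x^0(d)$ has a pole at $d_j$, and its leading Laurent coefficient is chosen.

This vector generates a periodic solution $\tilde x_j$ of the homogeneous system. The function $q^\top\tilde x_j$ does not vanish throughout $S_2$, because $A_1$ is stable. Thus $\int_{d_j}^Te^{\vartheta t}q^\top\tilde x_j\,dt$ is a nonzero entire function of $\vartheta$. Fix $\vartheta>0$ outside the zeros of all these functions.

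In the solvable case, $\xi(d_j)$ takes every real value. In the other case, $\xi(d)$ has a pole at $d_j$. For a suitable sign $\sigma$, therefore, $\sigma\xi(d)$ takes every large value at or near at least half of the $d_j$.

Put $y=\sigma\xi-v_r$ with $v_r>0$ large. At each such solution, $y(t)=v_r(e^{\vartheta(d-t)}-1)>0$ for $0\le t<d$, so it is a steady state. Thus $\nu\ge K/4$. Finally, $F=(1-e^{-\vartheta T})\Delta(d)(\sigma\xi(d)-v_r)$ vanishes identically for at most one $v_r$. □

# 6 Switched RC Converter

## 6.1 The "R Plot"

A *switched RC converter* has $n$ nodes with grounded capacitors $c_i>0$, and three rails at voltages $v_s>0$, $0$ and $v_r$. In each stage, an arbitrary set of resistors joins nodes to one another and to the rails.

Taking both stages together, every node is assumed to be connected to a rail. The output node is assumed to be connected to $v_s$ or ground without passing through the $v_r$ rail. The control is integral VMC:
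$$\dot y=\epsilon(v_r-v_o),\qquad V_h>0 .$$
Thus $N=n+1$.

Let $G_1,G_2$ now denote the $n\times n$ stage matrices of the network. They are self-adjoint and nonpositive for the energy $\sum c_ix_i^2$, so all poles are real. They have no common null vector, so $e^{G_2(T-d)}e^{G_1d}$ is a strict contraction for $0<d<T$.

For each such $d$, the network has a unique periodic solution, whose voltages are convex combinations of the rail voltages. Let $p_+(d)$ and $p_-(d)$ be the weights of $v_s$ and ground in the mean output $\bar v_o$. They are analytic, and their sum is positive. Then
$$\bar v_o-v_r=(p_++p_-)(v_sR-v_r),\qquad R(d):=\frac{p_+}{p_++p_-}. \tag{5}$$
The next lemma shows that the graph of $R$ is the bifurcation diagram.

**Lemma 3** *Let $J\subset(0,T)$ be a compact interval. For all sufficiently small $\epsilon>0$ and all $v_r\in[0,v_s]$, the steady states with $d\in J$ are given by $R(d)=v_r/v_s$. They are exponentially stable where $R'>0$ and unstable where $R'<0$. They have a multiplier $1$ where $R'=0$.*

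*Proof.* Periodicity of $y$ means $\bar v_o=v_r$. Choose $y(0)$ so that $y(d)=h(d)$. If $\epsilon v_s<V_h/T$, this is the only crossing and it is transversal.

Let $\Phi$ be the Jacobian of the period map. At $\epsilon=0$, its eigenvalues are $1$ and those of the network contraction. For small $\epsilon$, uniformly on $J$, one eigenvalue is real and near $1$, and the others lie inside the unit circle. Stability is then decided by the sign of $\det(I-\Phi)$.

Use $d$ in place of $y(0)$ as a coordinate, noting that $\partial y(0)/\partial d=\dot h-\dot y(d)>0$. A Schur complement and (5) give
$$\det(I-\Phi)=\frac{\epsilon Tv_s(p_++p_-)\det(I-e^{G_2(T-d)}e^{G_1d})}{\dot h-\dot y(d)}\,R'(d).$$
The factor multiplying $R'$ is positive. □

A *$\delta$-sweep*, for $0<\delta<1/2$, is an interval $[d',d'']\subset(0,T)$ with $R(d')\le\delta$ and $R(d'')\ge1-\delta$.

Suppose there are $K\ge2$ disjoint $\delta$-sweeps and $\epsilon$ is small. For all but finitely many $v_r\in(\delta v_s,(1-\delta)v_s)$, each sweep contains a stable steady state. Also $R$ has at least $2K-2$ strict local extrema. Each is an SNB in the sense of [1]: a stable and an unstable steady state merge with multiplier $1$ and disappear.

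Two known facts are needed. Consider acyclic directed graphs with $m$ vertices, a source, a sink, and edge costs affine in one real parameter.

**(P1)** For some $c>0$ and all large $m$, the shortest-path cost can have $m^{c\log m}$ linear pieces ([8, 9]; see [10, Theorem 1]).

**(P2)** It always has at most $m^{O(\log m)}$ pieces ([11]; see [10, Section 1]).

## 6.2 Superpolynomially Many Stable Steady States

**Theorem 5** *There is $c>0$ such that, for all large $N$ and every $\delta\in(0,1/2)$, some switched RC converter of dimension at most $N$ has $N^{c\log N}$ disjoint $\delta$-sweeps. For small integrator gain, it has at least $N^{c\log N}$ exponentially stable steady states for all but finitely many $v_r\in(\delta v_s,(1-\delta)v_s)$. Its bifurcation diagram has at least as many SNBs.*

*Proof. Step 1: the graph.* Take a graph from (P1), and delete everything not on a source–sink path. Choose a point inside each linear piece. An affine change of parameter turns these points into $0<d_0<\dots<d_K<T$. After a small perturbation of the costs, each $d_j$ has a unique shortest path, and these paths are distinct.

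Write the costs as $\alpha_e+\beta_ed$, and number the vertices in topological order. Add a large multiple of $(j-i)(1+d)$ to each edge from $i$ to $j$. This changes all source–sink costs equally and makes $\alpha_e,\beta_e>0$.

By Lemma 2, choose edge signs $\sigma_e$ so that the sign of the shortest path changes at least $K/2$ times. Put $\theta_e=e^{-B\alpha_e}$ and
$$W_\pm(d)=\sum_{\text{paths of sign }\pm}\ \prod_{e\in\text{path}}\theta_ee^{-B\beta_ed}.$$
For large $B$, one has $\sum_e\theta_e<1$. Moreover, $W_+/(W_++W_-)$ at $d_j$ is above $1-\delta$ or below $\delta$, according to the sign of the shortest path. Fix such a $B$.

*Step 2: the circuit.* Form the double cover with vertices $(v,\pm)$. An edge $e$ from $u$ to $v$ gives edges from $(u,s)$ to $(v,s\sigma_e)$. The two copies of the source are the rails: $(\text{source},+)$ is $v_s$ and $(\text{source},-)$ is ground.

Every other vertex and every edge of the cover receives a node, and one output node is added. Order the nodes so that each edge comes between its tail and its head, with the output last. Give the $i$th node capacitance $\eta^i$.

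Say that node $j$ *follows* an earlier node or a rail *at rate $g$* if a conductance $gc_j$ joins them. Place the resistors as follows.

- In $S_1$, each edge node $e$ follows the $v_r$ rail at rate $B\beta_e$.
- In $S_1$, each vertex node follows its incoming edge nodes at rates $\mu\theta_e$. It also follows the $v_r$ rail, at the rate that brings its total to $\mu$.
- In $S_2$, each edge node follows its tail at rate $\mu$, and the output follows $(\text{sink},+)$ at rate $\mu$.

*Step 3: two limits.* Measure voltages $x$ relative to $v_r$. The loading of an earlier node by a later one is $O(\eta)$. As $\eta\to0$, the equations tend to
$$\begin{aligned}
S_1:&\quad \dot x_e=-B\beta_ex_e,&&\dot x_v=\mu\Big(\sum_{e\text{ into }v}\theta_ex_e-x_v\Big),\\
S_2:&\quad \dot x_e=\mu(x_{\operatorname{tail}(e)}-x_e),&&\dot x_v=0 .
\end{aligned}$$
The limiting period map is triangular, with diagonal entries in $(0,1)$. Hence the periodic solutions converge. The limiting output is constant and equals $x_{(\text{sink},+)}(d)$.

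As $\mu\to\infty$, the periodicity equations tend to the nonsingular triangular system
$$x_v(d)=\sum_{e\text{ into }v}\theta_ee^{-B\beta_ed}\,x_{\operatorname{tail}(e)}(d).$$
Its solution gives the output $(v_s-v_r)W_+-v_rW_-$.

Choosing first $\mu$ large and then $\eta$ small therefore makes $p_\pm(d_j)$ as close to $W_\pm(d_j)$ as desired. This gives at least $\lfloor K/4\rfloor$ disjoint $\delta$-sweeps. The circuit has $O(m^2)$ nodes, so (P1) and Lemma 3 complete the proof. □

## 6.3 Matching Upper Bound for Sweeps

**Theorem 6** *There is an absolute constant $c'$ with the following property. For each $N\ge2$ there is $\delta_N>0$ such that every switched RC converter of dimension $N$ has at most $N^{c'\log N}$ disjoint $\delta_N$-sweeps.*

Write $f\asymp g$ if each is at most a constant times the other, with constants depending only on $n$. Let $\hat G_i$ be $G_i$ enlarged by the three rails as constant states. It is a Markov generator with absorbing rails.

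The next lemma uses an Ingham-type inequality for divided differences (compare [15]). The subsequent Markov chain estimates are in the spirit of [16].

**Lemma 4** *Let $f\not\equiv0$ be an entry of $e^{\hat G_it}$, or its integral from $0$ to $t$. Then $(0,\infty)$ splits into at most $n+2$ intervals, on each of which $f$ is $\asymp$ the maximum of at most $n+2$ functions $at^ke^{\lambda t}$. Here $a>0$, $\lambda\in\mathbf R$ and $0\le k\le n+1$.*

*Proof.* Decompose a Markov trajectory at its last visit to the initial state, and repeat with that state deleted. This writes $f$ as a positive sum of convolutions of at most $n+2$ functions. Each factor is either $1$ or a diagonal entry of the exponential of a principal submatrix of $G_i$. By self-adjointness, each is a positive combination of real exponentials.

Consequently $f(z)$ is a positive combination of integrals
$$z^m\int\exp\Big(z\sum_l\theta_l\mu_l\Big)\,d\theta$$
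over simplices, with $\mu_l$ real and $m\le n+1$. Hence
$$|f(t+\mathrm is)|\le2^{n+1}f(t)\qquad(|s|\le t). \tag{6}$$

The function $f$ also solves a constant-coefficient equation with real roots $\lambda_1\le\dots\le\lambda_{n+2}$. These are the eigenvalues of $G_i$ and two zeros. Group them into maximal clusters whose consecutive gaps are at most $1/t$. The grouping is constant on each of at most $n+2$ intervals.

If $\lambda_l$ is the $(k+1)$st root of its cluster, let $\psi_l(z)$ be the divided difference of $\lambda\mapsto e^{\lambda z}$ at the first $k+1$ roots of that cluster. Then $\psi_l(t)\asymp t^ke^{\lambda_lt}$, and $f=\sum a_l\psi_l$.

The functions $s\mapsto\psi_l(t+\mathrm its)/\psi_l(t)$ have a Gram matrix in $L^2(-1,1)$ whose least eigenvalue is bounded below in terms of $n$ alone. To see this, scale to $t=1$ and suppose otherwise. Pass to a sequence in which the cluster pattern is fixed and every gap converges in $[0,\infty]$. Separate the roots into groups at the diverging gaps.

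Within a group, after removal of a common factor $e^{\mathrm i\lambda s}$, the functions converge uniformly to exponential polynomials. These are independent, because different clusters stay at least $1$ apart. Different groups become orthogonal by the Riemann–Lebesgue lemma. The limiting Gram matrix is positive definite, a contradiction.

Together with (6), this bounds each $|a_l|\psi_l(t)$ by a constant times $f(t)$. The triangle inequality then gives $f(t)\asymp\max_l|a_l|\psi_l(t)$. □

*Proof of Theorem 6. Step 1: a Markov chain.* Take $2n$ *inner* states, representing the node voltages at the ends of the two stages. Each such voltage is a convex combination of the rails and the voltages at the end of the preceding stage. Use these weights as transition probabilities $w(e)$.

Add a starting state that represents $\bar v_o$ in the same way, with separate edges for the contributions of the two stages. Then $p_+$ and $p_-$ are the probabilities of absorption at $v_s$ and at ground. Every nonzero $w(e)$ is a constant multiple of $f(d)$ or $f(T-d)$, with $f$ as in Lemma 4.

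Let $\rho(e)$ be the probability that the chain, started at the tail of $e$, ever uses $e$. Then
$$p_\pm\asymp\max\prod_e\rho(e), \tag{7}$$
where the maximum is over walks of at most $2n+1$ edges from the start to the corresponding rail.

The lower bound in (7) follows from the strong Markov property. For the upper bound, trace back from the rail along the edges by which states were first entered. This gives a simple path whose edges were used in order. That event has probability at most $\prod\rho(e)$, and the number of simple paths is bounded in terms of $n$.

*Step 2: estimating $\rho$.* For edges from the start, $\rho(e)=w(e)$. For an edge from an inner state $x$, let $c_x$ be the capacitance of the corresponding node, and define the flow $\phi(e)=c_xw(e)$. Self-adjointness gives
$$\sum_{x\text{ inner}}\phi(x,z)\le c_z\qquad(z\text{ inner}). \tag{8}$$

Let $q_x$ be the probability of never returning to $x$. Conditioning on the first excursion from $x$ gives $\rho(e)=w(e)/(w(e)+q')$, where $q'$ is the probability of escaping with a first step other than $e$. Since $q_x-w(e)\le q'\le q_x$ and $q'\ge0$, it follows that $\rho(e)\asymp\min(1,w(e)/q_x)$.

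Let $\kappa_x$ be the maximum, over paths from $x$ to a rail, of the least flow on the path. The claim is that $c_xq_x\asymp\kappa_x$.

For one direction, let $u_z$ be the probability of hitting $x$ from $z$, with $u_x=1$. By (8), with $z$ ranging over inner states,
$$\sum_{z,z'}\phi(z,z')(u_z-u_{z'})^2\le2\sum_zc_zu_z\Big(u_z-\sum_{z'}w(z,z')u_{z'}\Big)=2c_xq_x .$$
On a simple path attaining $\kappa_x$, the function $u$ drops by at least $1/(2n)$ across some edge. Thus $\kappa_x\le8n^2c_xq_x$.

For the other direction, iteration of (8) shows that an excursion from $x$ visits $z$ at most $c_z/c_x$ times in expectation. The states reachable from $x$ through flows larger than $\kappa_x$ include no rail. An escaping excursion must leave this set, so $c_xq_x$ is at most its total outgoing flow, which is $O(n^2)\kappa_x$.

The claim follows, and hence
$$\rho(e)\asymp\min(1,\phi(e)/\kappa_x). \tag{9}$$

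*Step 3: reduction to shortest paths.* Call $a\,d^j(T-d)^ke^{\lambda d}$ a *monomial* if $a>0$ and $j,k\in\mathbf Z$. Two distinct monomials agree at no more than three points of $(0,T)$, by Rolle's theorem applied to the logarithm of their ratio.

By Lemma 4, polynomially many cuts of $(0,T)$ therefore suffice to arrange two things on each piece. Every nonzero $w(e)$ is comparable to one monomial, and the resulting monomials for the flows have a fixed order. By (9), each nonzero $\rho(e)$ is then comparable to a monomial with $|j|,|k|\le n+1$.

Fix a piece, and fix the totals of $j$ and $k$ along a walk in (7). There are polynomially many choices. The walks with these totals are the source–sink paths of an acyclic graph of polynomial size, whose vertices record the state, the number of steps and the running totals. Maximizing the product over them is a shortest-path problem with costs affine in $d$.

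By (P2), on each piece $p_\pm\asymp M_\pm$, where $M_\pm$ is a maximum of $N^{O(\log N)}$ monomials. (If $p_+$ or $p_-$ vanishes identically, there are no sweeps.) Cut again wherever two distinct such monomials agree. There are $N^{O(\log N)}$ cuts in all, and $M_+-M_-$ has constant sign between consecutive cuts.

The comparison constants depend only on $N$. For small enough $\delta_N$, therefore, $R\le\delta_N$ forces $M_+<M_-$, and $R\ge1-\delta_N$ forces $M_+>M_-$. Every $\delta_N$-sweep thus contains a cut. □

# 7 Conclusion

The number of $T$-periodic steady states in the unified model is not bounded by any polynomial in $N$. This remains true when only stable steady states are counted and the power stage is a passive switched RC network. Since Theorem 5 holds for every $\delta$, Theorems 5 and 6 together give the order $N^{\Theta(\log N)}$ for the largest number of sweeps of essentially the whole reference range.

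For nondegenerate converters satisfying (1), the largest value of $\nu$ obeys the following bounds. The last two lower bounds hold for large $N$.

| Class | At least | At most |
|---|---|---|
| $A_1=A_2$ | $N+1$ | $N+1$ |
| $r\le1$, with an integrator or no ramp | $Ne^{c\sqrt{\log N}}$ | $N(N+1)$ |
| General | $N^{c\log N}$ | $2N4^N$ |

The gaps in the last two rows are not closed. Theorem 6 does not bound steady states produced by smaller oscillations of $R$. For rank one with a ramp and no integrator, only the mean bound of Section 5.2 is proved. It also remains open whether switching rank two, which includes the boost converter with an arbitrary linear load, admits a polynomial bound.
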